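\documentclass{article}
\usepackage[a4paper,margin=4cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Characterization of\\ Fair Draws with Two Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
A draw for an incomplete round robin tournament is fair if all teams face opponents of the same total strength. Wessel and Spieksma characterized the strengths that admit a fair draw when every team has two opponents. We give a short proof of their theorem, and correct one parity in its printed statement. The proof rests on one fact: moving two steps along a cycle of a fair draw reflects a team's strength about the mean. The same fact settles the cases with two pots or two associations. For any fixed number $k\ge3$ of opponents, we obtain their four NP-completeness results from a single reduction.
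\end{abstract}

\section{Introduction}\label{sec:intro}
In an \emph{incomplete round robin} tournament, each of $n$ teams meets only $k$ of the others. The league phase of the UEFA Champions League, with $n=36$ and $k=8$, is a familiar example. The format saves matches, but it can give one team much stronger opponents than another. It is therefore natural to ask when the matches can be chosen so that all teams face the same total strength. Such a choice is called a \emph{fair draw}.

\citet{WS} answer this question for $k=2$ by an explicit characterization, their Theorem~6, and show that it is NP-complete for $k\ge3$. They prove the characterization by studying perfect $2$-matchings in an auxiliary graph, whose edges are the possible opponent sets. Not every such $2$-matching comes from a draw, and the argument takes five lemmas followed by eleven cases.

We work with the cycles of the draw itself, so that this difficulty does not arise. The results are as follows.
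\begin{itemize}
    \item We prove the characterization for $k=2$, for arbitrary real strengths, from one elementary lemma about cycles (Theorem~\ref{thm:main}). This is the purpose of the paper.
    \item We use the same lemma for $k=2$ with two pots, two associations, or both (Theorem~\ref{thm:ext}).
    \item For every fixed $k\ge3$, we give one reduction that works with or without $k$ pots, and with or without two associations (Theorem~\ref{thm:hard}).
\end{itemize}
Together, these recover the classification of \citet{WS} shown in Table~\ref{tab:overview}. We use none of their lemmas. The only outside result needed is the NP-completeness of Numerical 3-Dimensional Matching, in Section~\ref{sec:three}.

\begin{table}[ht]
    \centering
    \caption{Complexity of deciding whether a fair draw exists with $c$ associations and $p$ pots.}\label{tab:overview}
    \smallskip
    \begin{tabular}{l|cc}
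        \toprule
        $(c,p)$ & $k=2$ & fixed $k\ge3$\\
        \midrule
        $(n,1)$ & P (Theorem~\ref{thm:main}) & NP-complete (Theorem~\ref{thm:hard})\\
        $(n,k)$, $(2,k)$, $(2,1)$ & P (Theorem~\ref{thm:ext}) & NP-complete (Theorem~\ref{thm:hard})\\
        \bottomrule
    \end{tabular}
\end{table}

The printed statement of their Theorem~6 has the wrong parity when exactly three teams are of average strength. We prove the corrected statement, which is also the one their case analysis arrives at. Section~\ref{sec:base} gives counterexamples to the printed version.

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:two} treats two opponents, Section~\ref{sec:three} treats three or more, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature}\label{sec:literature}
For the strengths $1,\dots,n$, a fair draw is a regular graph with a distance magic labeling; see \citet{MRS} for these labelings and \citet{FKK} for the link with tournaments. A $2$-regular graph has such a labeling exactly when all its components are $4$-cycles \citep[see][]{OS}. With repeated strengths, other cycle lengths become possible.

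\citet{GZ} allow a multiset of strengths, but prescribe the graph and ask for a fair assignment of teams to its vertices. As we recall it, their work includes the period-four pattern of strengths on a fair cycle, and a hardness proof for unions of copies of $K_{3,3}$. We claim no novelty for that pattern, which is the classical description of the kernel of the adjacency matrix of a cycle. Our contribution is to derive the whole characterization from it. We know of no earlier proof of the characterization other than that of \citet{WS}.

Two ingredients are taken from \citet{WS}. The first is the construction of fair draws by letting two complementary pairs play each other (their Lemma~4), while some teams of average strength play among themselves. The second is the outline of the reduction in Section~\ref{sec:three}, including the source problem, the dummy teams and the large offsets. We add a choice of strengths modulo $k$ that lets one instance serve for all four variants.

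\section{Problem Description}\label{sec:problem}
Let $T$ be a set of $n$ teams, let $1\le k\le n-1$, and let $s_i$ be the strength of team $i$. Strengths are real numbers, except in statements about complexity, where they are nonnegative integers.

\begin{definition}
    A \emph{draw} is a simple $k$-regular graph on $T$. The neighbors of a team form its \emph{opponent set}. The draw is \emph{fair} if all opponent sets have the same total strength.
\end{definition}

Following \citet{WS}, we write $iRR$ for the problem of deciding whether a fair draw exists. In $iRR_{c,p}$, the input also partitions $T$ into $c$ \emph{associations}, and into $p$ \emph{pots} of equal size. No match may take place within an association, and every opponent set must contain $k/p$ teams of each pot. The \emph{base case} $iRR$ is thus $iRR_{n,1}$.

Let $\bar s$ be the mean strength, and call $w_i=s_i-\bar s$ the \emph{weight} of team $i$. Each team lies in $k$ opponent sets, so the total weights of the $n$ opponent sets add up to $k\sum_i w_i=0$. This gives the following.

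\begin{observation}\label{obs:zero}
    A draw is fair if and only if every opponent set has total weight $0$, that is, total strength $k\bar s$.
\end{observation}

\section{Fair draws with two opponents}\label{sec:two}
Throughout this section $k=2$, so a draw is a union of disjoint cycles, each of length at least $3$, that covers $T$. Section~\ref{sec:base} proves the characterization, and Section~\ref{sec:ext} adds pots and associations.

\subsection{The base case}\label{sec:base}
For real $d$, let $k_d$ be the number of teams of weight $d$, and let $n_o$ be the number of values $d>0$ for which $k_d$ is odd. A set of teams is \emph{symmetric} if, for every $d$, it has as many teams of weight $d$ as of weight $-d$.

Given a draw, orient each of its cycles, and let $\sigma(i)$ be the team two steps after $i$. Then $\sigma$ is a permutation of $T$ without fixed points.

\begin{lemma}\label{lem:step}
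    For every team $i$, the pair $\{i,\sigma(i)\}$ is an opponent set. If the length of the cycle through $i$ is not divisible by $4$, then $\sigma^q(i)=i$ for some odd $q$.
\end{lemma}
\begin{proof}
    The pair is the opponent set of the team one step after $i$. If the length $\ell$ is odd, take $q=\ell$. If $\ell\equiv2\pmod 4$, take $q=\ell/2$.
\end{proof}

In the main theorem, (c) is the condition of \citet{WS} with the parity for $k_0=3$ corrected.

\begin{theorem}\label{thm:main}
    For $k=2$, the following are equivalent in the base case.
    \begin{enumerate}[(a)]
        \item A fair draw exists.
        \item $T$ is symmetric, and there is an integer $r\equiv n\pmod 4$ with $0\le r\le k_0$ and $r\notin\{1,2\}$.
        \item $T$ is symmetric, and
        \begin{itemize}
            \item $k_0\in\{0,3,4\}$ and $n_o$ is even, or
            \item $k_0=2$ and $n_o$ is odd, or
            \item $k_0\ge5$.
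        \end{itemize}
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a)$\Rightarrow$(b). Observation~\ref{obs:zero} and Lemma~\ref{lem:step} give
    \begin{equation}\label{eq:flip}
        w_{\sigma(i)}=-w_i\qquad\text{for all } i\in T.
    \end{equation}
    As $\sigma$ is a permutation, $T$ is symmetric. Let $r$ be the number of teams on cycles whose length is not divisible by $4$. Then $r\equiv n\pmod 4$ and $r\notin\{1,2\}$. Each of these teams is fixed by an odd power of $\sigma$, and so has weight $0$ by~\eqref{eq:flip}. Hence $r\le k_0$.

    (b)$\Rightarrow$(a). If $r>0$, place $r$ teams of weight $0$ on one cycle. By symmetry, the teams of nonzero weight split into pairs of total weight $0$. Since $4$ divides $n-r$, the unused teams of weight $0$ can be paired as well, and the total number of pairs is even. Group the pairs in twos, and turn each group $\{i,i'\},\{j,j'\}$ into the cycle $(i,j,i',j')$. Every opponent set now has total weight $0$.

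    (b)$\Leftrightarrow$(c). By symmetry, $n=k_0+2\sum_{d>0}k_d\equiv k_0+2n_o\pmod 4$. The largest integer $r\le k_0$ with $r\equiv n\pmod 4$ is therefore $k_0$ if $n_o$ is even, and $k_0-2$ if $n_o$ is odd. Condition~(b) holds exactly when this integer is $0$ or at least $3$, since otherwise it fails and all smaller candidates are negative. For even $n_o$ this says that $k_0=0$ or $k_0\ge3$, and for odd $n_o$ that $k_0=2$ or $k_0\ge5$. This is~(c).
\end{proof}

\citet{WS} phrase their theorem in terms of the \emph{opponent graph}, which joins distinct teams $i$ and $j$ when $w_i+w_j=0$. This graph is the disjoint union of the clique $K_{k_0}$ and the complete bipartite graphs $K_{k_d,k_{-d}}$ for $d>0$. They require it to have the form $K_{k_0}+\sum_{d>0}K_{k_d,k_d}$ with $k_0\ne1$. The first requirement says that $T$ is symmetric, and the second is implied by the list in~(c).

The only difference between the two statements is thus at $k_0=3$, where the printed one asks for odd $n_o$. That fails in both directions. The strengths $2,2,2$ have $n_o=0$, and the triangle is fair. The strengths $1,2,2,2,3$ have $n_o=1$, but every draw is a $5$-cycle, on which~\eqref{eq:flip} would force all weights to vanish. Cases (vi) and (vii) of their proof agree with~(c).

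Once the teams are sorted by strength, both the test in~(c) and the construction above take a constant number of passes through the list.

\begin{corollary}
    For $k=2$ in the base case, after sorting the strengths, $O(n)$ arithmetic operations and comparisons suffice to find a fair draw or to conclude that there is none.
\end{corollary}

\subsection{The extended case}\label{sec:ext}
When $p=2$, denote the pots by $P_1$ and $P_2$. When $c=2$, denote the associations by $A$ and $C$. Weights are still measured from the mean of all $n$ strengths. Call a set of teams \emph{pot-symmetric} if, for every $d$, it has as many teams of weight $d$ in $P_1$ as of weight $-d$ in $P_2$. Equivalently, it splits into pairs of total weight $0$ with one team from each pot.

\begin{theorem}\label{thm:ext}
    For $k=2$, a fair draw exists
    \begin{enumerate}[(i)]
        \item for $iRR_{n,2}$, if and only if $T$ is pot-symmetric and $4$ divides $n$;
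        \item for $iRR_{2,2}$, if and only if $A$ and $C$ are pot-symmetric and $|A|=|C|$;
        \item for $iRR_{2,1}$, if and only if $A$ and $C$ are symmetric, $|A|=|C|$, and neither has exactly one team of weight $0$.
    \end{enumerate}
    In particular, these three problems are solvable in polynomial time.
\end{theorem}
\begin{proof}
    Take a fair draw, so that~\eqref{eq:flip} holds. If $p=2$, then $\sigma$ exchanges the pots by Lemma~\ref{lem:step}. No odd power of $\sigma$ then has a fixed point, so $4$ divides every cycle length, and hence $n$. If $c=2$, the cycles alternate between $A$ and $C$, so $|A|=|C|$ and $\sigma$ preserves each association. With~\eqref{eq:flip}, these facts give all the stated symmetries. In~(iii), a team that is the only one of weight $0$ in its association would be fixed by $\sigma$, which is impossible.

    Conversely, in (i) and (ii) take the pairs given by pot-symmetry, and form $4$-cycles from them as in Theorem~\ref{thm:main}. In~(ii), group each pair from $A$ with a pair from $C$. In~(iii), if $|A|=|C|$ is odd, then each association has an odd number of teams of weight $0$, and hence at least three. In that event, first place three such teams from each association alternately on a $6$-cycle. The unused parts of $A$ and $C$ are now symmetric and of the same even size. Split each into pairs of total weight $0$, and group them as in~(ii).
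\end{proof}

Part~(i) is Theorem~9 of \citet{WS}. Part~(iii) is their Theorem~8, provided that an isolated vertex counts there as a bipartite component. Part~(ii) is their Corollary~10 with the condition $|A|=|C|$ added. This condition cannot be dropped: there is no draw for eight equally strong teams if each pot has one team from $A$ and three from $C$.

\section{Fair draws with at least three opponents}\label{sec:three}
The following problem is NP-complete \citep[problem SP16]{GJ}.

\begin{description}
    \item \textsc{Numerical 3-Dimensional Matching} (N3DM)
    \item \emph{Input:} Three lists $(x_i)$, $(y_i)$, $(z_i)$ of $m$ positive integers each, and a positive integer $B$.
    \item \emph{Question:} Can the $3m$ entries be partitioned into triples of sum $B$, each with one entry from every list?
\end{description}
We may assume that all entries are below $B$ and that their sum is $mB$, since otherwise the answer is no.

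\begin{theorem}\label{thm:hard}
    For every fixed $k\ge3$, the problems $iRR$, $iRR_{n,k}$, $iRR_{2,1}$ and $iRR_{2,k}$ are NP-complete.
\end{theorem}
\begin{proof}
    A draw can be checked in polynomial time, so the problems are in NP. Given an instance of N3DM, create $m$ \emph{genuine} and $m$ \emph{dummy} teams of each type $t=1,\dots,k$, with the following \emph{values}, where $i=1,\dots,m$.
    \[
        \begin{array}{l|cccc}
            & t=1 & t=2 & t=3 & t\ge4\\ \hline
            \text{$i$-th genuine team} & kx_i & ky_i & kz_i & 0\\
            \text{$i$-th dummy team} & kB-k+1 & 1 & 1 & 1
        \end{array}
    \]
    Put $L=k^2B+1$, and give a team of type $t$ and value $v$ the strength $v+L(k+1)^{t-1}$. If $p=k$, the pots are the types. If $c=2$, the genuine teams form one association and the dummy teams the other. The construction takes polynomial time, and
    \[
        k\bar s=kB+L\sum_{t=1}^k(k+1)^{t-1}.
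    \]

    Call a set of $k$ teams a \emph{block} if its total strength is $k\bar s$. Any $k$ values have a sum between $0$ and $L-1$, and a set of $k$ teams has at most $k$ teams of any type. Division by $L$ and uniqueness of expansions in base $k+1$ thus show that the blocks are exactly the sets with total value $kB$ and one team of each type. Modulo $k$, genuine values are $0$ and dummy values are $1$. Hence every block is entirely genuine or entirely dummy. By the description of blocks, the dummy teams can always be partitioned into $m$ blocks, and the genuine teams can if and only if the N3DM instance has a solution.

    Given a solution, let every team of the $j$-th genuine block play every team of the $j$-th dummy block, for $j=1,\dots,m$. This draw is fair, and respects the pots and associations if there are any.

    Conversely, in a fair draw every opponent set is a block, by Observation~\ref{obs:zero}. Each team therefore plays exactly one team of type~$1$. So the opponent sets of the teams of type~$1$ partition $T$ into blocks, and the genuine blocks among them partition the genuine teams.
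\end{proof}

\section{Conclusion}\label{sec:conclusion}
With two opponents and no further restrictions, an instance that has a fair draw has one made of $4$-cycles and at most one further cycle, on which all teams have average strength. The exceptions for small $k_0$ in the characterization express only that this further cycle must absorb the remainder of $n$ modulo $4$, and cannot have length $1$ or $2$. We have not revisited the results of \citet{WS} on connected draws, or their experiments.

\end{document}
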